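\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\tA}{\widetilde A}
\newcommand{\tH}{\widetilde H}
\newcommand{\hK}{\widehat K}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ran}{\mathbf R}

\title{Nonsymmetric Algebraic Multigrid with Smoothed Restriction:\\
Convergence in Norm without a Compatibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

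\begin{abstract}
The W-cycle theorem of Manteuffel and Southworth for nonsymmetric algebraic multigrid has two main hypotheses. Interpolation $P$ must satisfy a fractional approximation property with exponent $\beta\ge1$, and $P$ must be compatible with restriction $R$, so that the oblique coarse-grid correction is stable. A practical criterion for compatibility was left open. We weaken the first hypothesis and show how to dispense with the second.

For well-conditioned transfer operators with a stable correction, exponents $\beta>1/2$ for $P$ and $\gamma\ge1/2$ for $R$ give uniform W-cycle convergence in the $\sqrt{A^*A}$-norm, with sufficiently many relaxation steps. This fails at $\beta=\gamma=1/2$. If the Hermitian part of $A$ is positive semidefinite and $R$ is obtained from $P$ by one damped Richardson step, the same approximation properties, imposed on $P$ alone, suffice, and stability need not be assumed. For these hierarchies we also treat the endpoint, using one relaxation step and a large but level-independent number of coarse iterations. A weak approximation property is then necessary and sufficient for uniform geometric decay of the residual and of the error outside the range of $P$. Arbitrary nonsingular matrices, with unrelated $R$ and $P$, are covered through a skew-Hermitian system of twice the size. Throughout, approximation properties are assumed on every level of the hierarchy.
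\end{abstract}

\section{Introduction}\label{sec:intro}

Discretized transport equations, Markov chains and directed graphs all lead to large sparse systems $A\mathbf x=\mathbf b$ without symmetry. Algebraic multigrid (AMG) is often an effective solver for them, but its theory is much less complete than for symmetric positive definite (SPD) matrices. In the SPD case, approximation properties of interpolation are all that one has to check. A strong approximation property gives uniform V- and W-cycle convergence. The weak approximation property (WAP) characterizes two-grid convergence, and it gives multilevel convergence when enough iterations are spent on the coarse problems \cite{Vas}.

In nonsymmetric AMG (NS-AMG), interpolation $P$ and restriction $R$ define the coarse matrix $A_c=R^*AP$ and the projection $\Pi=PA_c^{-1}R^*A$. This projection is generally oblique, and approximation properties do not control it. Even when $P$ and $R$ both reproduce the singular vectors with small singular values exactly, $A_c$ can be singular \cite{MS}. Some form of \emph{compatibility} between $R$ and $P$ has therefore been a standing assumption.

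Two-grid convergence in the $\sqrt{A^*A}$-norm was proved in \cite{BMMRS}, assuming that $\Pi$ is bounded. Manteuffel and Southworth \cite{MS} introduced fractional approximation properties (FAPs) and proved uniform W-cycle convergence in this norm. They require a FAP with exponent $\beta\ge1$ for $P$, a FAP for $R$, and a bound on the angle between two subspaces built from $P$, $R$ and the singular value decomposition of $A$. They ask for practical criteria that guarantee compatibility, and for an analysis of relaxation other than Richardson iteration on the normal equations. Much subsequent work chooses $R$ and $P$ so that $\Pi$ is exactly orthogonal in some inner product \cite{SM,Xu,KSW,NR1}. Under that assumption, Nabben and Rooch \cite{NR2} extended McCormick's V-cycle bound to nonsymmetric matrices. For matrices with positive definite Hermitian part there are two-grid theories that allow oblique corrections, due to Notay \cite{Not10,Not12,Not20} and Lottes \cite{Lot}. Reduction-based methods are analyzed in \cite{AIR}. We are not aware of a multilevel theorem for general nonsymmetric matrices that assumes only approximation properties, or that works at the level of the WAP with oblique corrections.

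This paper improves the W-cycle theorem of \cite{MS} in three steps. Call $A$ \emph{accretive} if its Hermitian part is positive semidefinite, and scale so that $\|A\|\le1$ on each level.
\begin{enumerate}
\item For general well-conditioned $P$ and $R$, the exponent $\beta\ge1$ can be lowered to $\beta>1/2$, with exponent $\gamma\ge1/2$ for $R$. The angle condition is replaced by a bound on $\|A(I-\Pi)\|$, which is necessary for stability (Theorem~\ref{th:W}). In a scale of norms containing the $\sqrt{A^*A}$-norm, the condition on the exponents is $\beta+\gamma>1$.
\item If $A$ is accretive and $R=(I-\frac12A^*)P$, then $\|A(I-\Pi)\|\le6$ for \emph{every} full-rank $P$, and $A_c$ is again accretive. Thus FAPs for a well-conditioned $P$ give W-cycle convergence with no compatibility hypothesis, and relaxation can be a polynomial in $A$ (Theorem~\ref{th:Wsmooth}).
\item For these hierarchies, consider the cycle with one relaxation step and $\mu$ coarse iterations. It converges uniformly for large $\mu$, in the sense of \eqref{eq:unif}, if and only if a weak approximation property holds on each level (Theorem~\ref{th:mu}). That property follows from FAPs with $\beta+\gamma=1$, in particular from $\beta=\gamma=1/2$. At this endpoint the uniform estimate is in a norm built from the hierarchy, not in the $\sqrt{A^*A}$-norm.
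\end{enumerate}
Steps 2 and 3 extend to every nonsingular matrix by passing to a skew-Hermitian system of twice the size (Corollary~\ref{cor:general}).

Several ingredients are borrowed. Smoothing the restriction is standard in nonsymmetric smoothed aggregation \cite{ST}, and it is an algebraic relative of streamline upwinding \cite{BH}. The two-grid part of Step 3 follows ideas of Notay \cite{Not10,Not20}. The duality argument and the W-cycle recursion are classical \cite{Hac}, and the smoothing estimate for accretive matrices is of Reusken's type \cite{Reu}. A norm that sums Hermitian parts over several levels was used for directed Laplacians in \cite{CKK}.

Section~\ref{sec:2grid} contains the two-grid estimates and the stability of smoothed restriction. Section~\ref{sec:multi} proves an equivalence of inner products between levels, followed by the multilevel theorems. Section~\ref{sec:examples} gives examples, two of which show that $\beta+\gamma>1$ cannot be relaxed for the W-cycle. Section~\ref{sec:disc} discusses what remains open.

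\section{Two-grid convergence}\label{sec:2grid}

\subsection{Background, definitions, and assumptions}

Unmarked norms are Euclidean or spectral, $\ran(\cdot)$ denotes the range, and $\re B=(B+B^*)/2$. Let $A=U\Sigma V^*\in\mathbb C^{n\times n}$ be nonsingular with $\|A\|\le1$. Put
\[
Q=VU^*,\qquad M=QA=\sqrt{A^*A},\qquad N=AQ=\sqrt{AA^*},\qquad \|v\|_{(s)}=\|M^sv\|.
\]
Then $\|\cdot\|_{(1/2)}$ is the $\sqrt{A^*A}$-norm, also called the $QA$-norm. The norms $\|v\|_{(s)}$ decrease as $s$ increases, and
\begin{equation}\label{eq:scale}
\|v\|_{(s)}=\|N^{s-1}Av\|,\qquad \|v\|_{(0)}=\|v\|,\qquad \|v\|_{(1)}=\|Av\|.
\end{equation}
Operator norms carry the subscript of the vector norm that induces them. We use the following form of the Heinz inequality, a standard consequence of the three-lines theorem. For Hermitian positive definite $B_1,B_2$ and any nonzero $Z$,
\begin{equation}\label{eq:heinz}
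(a,b)\mapsto\log\|B_1^aZB_2^{-b}\|\quad\text{is convex on }\mathbb R^2.
\end{equation}

Let $P,R\in\mathbb C^{n\times n_c}$ have full rank, with $0<n_c<n$. Let the columns of $J_P$ and $J_R$ be orthonormal bases of $\ran(P)^\perp$ and $\ran(R)^\perp$. We call $P$ \emph{$\xi$-conditioned} if $\xi^{-1}\|x\|\le\|Px\|\le\xi\|x\|$ for all $x$.

\begin{definition}[Fractional approximation property \cite{MS}]
$P$ satisfies a FAP$(\beta)$ with respect to $M$, with constant $K_P$, if
\[
\min_{v_c}\|v-Pv_c\|^2=\|J_P^*v\|^2\le K_P\|M^\beta v\|^2\qquad\text{for all }v.
\]
A FAP$(\gamma)$ for $R$ with respect to $N$, with constant $K_R$, is defined in the same way.
\end{definition}

For $\|A\|=1$ this is the FAP$(\beta,0)$ of \cite{MS}. The WAP is the FAP$(1/2)$. A FAP implies all FAPs with smaller exponent, and from now on $\beta,\gamma\in[0,1]$.

\begin{definition}[Mixed weak approximation property]
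The pair $(P,R)$ satisfies the \emph{mixed WAP} with constant $K$ if $\|J_P^*A^{-1}J_R\|\le K$.
\end{definition}

For SPD $A$ and $R=P$ this is exactly the WAP. In general $A^{-1}=M^{-\beta}QN^{\beta+\gamma-1}N^{-\gamma}$, so the two FAPs give
\begin{equation}\label{eq:mixed}
\|J_P^*A^{-1}J_R\|\le\sqrt{K_PK_R}\qquad\text{if }\beta+\gamma\ge1.
\end{equation}

\subsection{Stability of $\Pi$ and two-grid convergence}

Suppose that $A_c=R^*AP$ is nonsingular, and write $X=A_c^{-1}R^*A$, so that $\Pi=PX$. We measure compatibility by a constant $\Gamma$ with
\begin{equation}\label{eq:Gamma}
\|A(I-\Pi)\|=\|A-APA_c^{-1}R^*A\|\le\Gamma.
\end{equation}
No singular vectors enter this condition. It is unchanged when $(A,P,R)$ is replaced by the \emph{adjoint problem} $(A^*,R,P)$.

\begin{lemma}[Stability]\label{lem:stab}
Let $P$ satisfy a FAP$(\beta)$ with respect to $M$, let $R$ satisfy a FAP$(\gamma)$ with respect to $N$, and assume \eqref{eq:Gamma}. With $\Lambda=\max\{1,\Gamma\sqrt{K_PK_R}\}$,
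\begin{equation}\label{eq:AN}
\|(I-\Pi)v\|_{(1-\gamma)}\le\Lambda\|v\|_{(\beta)}\qquad\text{for all }v.
\end{equation}
In particular, $\|I-\Pi\|_{(s)}\le\Lambda$ whenever $1-\gamma\le s\le\beta$. Conversely, $\|A(I-\Pi)\|\le\|I-\Pi\|_{(s)}$ for every $s\in[0,1]$.
\end{lemma}

\begin{proof}
Let $w=(I-\Pi)v$. Since $(I-\Pi)P=0$, we have $w=(I-\Pi)J_PJ_P^*v$, and so $\|Aw\|\le\Gamma K_P^{1/2}\|v\|_{(\beta)}$. Since $R^*Aw=0$, we have $Aw=J_RJ_R^*Aw$. By \eqref{eq:scale},
\[
\|w\|_{(1-\gamma)}=\|N^{-\gamma}J_RJ_R^*Aw\|\le K_R^{1/2}\|Aw\|.
\]
This proves \eqref{eq:AN}. The other two claims follow from the monotonicity of the norms.
\end{proof}

\begin{remark}\label{rem:MS}
The W-cycle theorem of \cite{MS} uses a FAP$(1)$ for $P$ and a bound $\|\Pi\|_{(1/2)}^2=\|I-\Pi\|_{(1/2)}^2\le C_\Pi$. Then \eqref{eq:Gamma} holds with $\Gamma=C_\Pi^{1/2}$. Moreover, $R$ satisfies a FAP$(1/2)$. Indeed, $w=A^{-1}J_Rz$ satisfies $w=(I-\Pi)J_PJ_P^*w$, so
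\[
\|N^{-1/2}J_Rz\|=\|w\|_{(1/2)}\le C_\Pi^{1/2}\|J_P^*w\|\le(C_\Pi K_P)^{1/2}\|z\|.
\]
The setting of that theorem is thus contained in the case $\beta=1$, $\gamma=1/2$ of ours.
\end{remark}

\subsection{A restriction that is always compatible}

Now let $A$ be accretive, that is, $H:=\re A\ge0$.

\begin{definition}[Smoothed restriction]\label{def:smooth}
Let $\tau=1/2$. If $\re A^{-1}\ge\frac13I$, the choice $\tau=0$ is also allowed. Set
\[
R=(I-\tau A^*)P,\qquad \tA=(I-\tau A)A,\qquad \tH=\re\tA.
\]
\end{definition}

With this restriction, $A_c=P^*\tA P$ and $X=A_c^{-1}P^*\tA$. Note also that $\|I-\tau A\|\le3/2$ and $\|(I-\tau A)^{-1}\|\le2$.

\begin{lemma}\label{lem:tilde}
We have
\[
\re\tA^{-1}\ge\tfrac13I,\qquad \re\tA^{-1}\ge\re A^{-1},\qquad \|\tA^{-1}-A^{-1}\|\le1,\qquad \tH\ge\tfrac12H.
\]
The first inequality is equivalent to
\begin{equation}\label{eq:coco}
\|\tA v\|^2\le3\ip{\tH v}{v}\qquad\text{for all }v.
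\end{equation}
\end{lemma}

\begin{proof}
Only $\tau=1/2$ needs an argument. In that case
\[
\tA^{-1}=A^{-1}+(2I-A)^{-1}.
\]
Here $\re A^{-1}=A^{-1}HA^{-*}\ge0$ and $\|(2I-A)^{-1}\|\le1$. For $y=(2I-A)x$,
\[
3\re\ip xy-\|y\|^2=2\|x\|^2+\ip{Hx}x-\|Ax\|^2\ge0,
\]
so $\re(2I-A)^{-1}\ge\frac13I$. This proves the first three claims. Finally, write $A=H+Z$ with $Z^*=-Z$. Since $0\le H\le I$, we get $\tH=H-\frac12H^2+\frac12Z^*Z\ge\frac12H$.
\end{proof}

\begin{theorem}[Compatibility of smoothed restriction]\label{th:compat}
Let $A$ be nonsingular and accretive with $\|A\|\le1$. Let $P$ be any full-rank matrix, and let $R$ be the smoothed restriction. Put $J=J_P$ and $D=J^*\tA^{-1}J$.
\begin{enumerate}
\item $\re A_c=P^*\tH P$ is positive definite. In particular, $A_c$ is nonsingular and accretive.
\item $\re D\ge\frac13I$, $\|D^{-1}\|\le3$, and
\begin{equation}\label{eq:F}
I-\Pi=FJ^*,\qquad\text{where }F=\tA^{-1}JD^{-1}.
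\end{equation}
\item Condition \eqref{eq:Gamma} holds with $\Gamma=6$.
\item If $P$ is $\xi$-conditioned, then $R$ is $2\xi$-conditioned. If $P$ satisfies a FAP$(\gamma)$ with respect to $N$ with constant $K_P'$, then so does $R$, with $K_R=(3\sqrt{K_P'}+1)^2/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:coco}, $\tH$ is positive definite, which gives part 1. Lemma~\ref{lem:tilde} gives $\re D\ge\frac13I$, and hence $\|D^{-1}\|\le3$. We have $J^*F=I$ and $P^*\tA F=0$. Thus $v-FJ^*v$ lies in $\ran(P)$ and $\Pi F=0$, so $\Pi v=v-FJ^*v$. This is \eqref{eq:F}. It follows that
\[
A(I-\Pi)=(I-\tau A)^{-1}JD^{-1}J^*,
\]
which has norm at most $6$.

The conditioning of $R$ follows from $\frac12\|Px\|\le\|Rx\|\le\frac32\|Px\|$. Given $u$, choose $u_c$ with $\|u-Pu_c\|\le\sqrt{K_P'}\|N^\gamma u\|$. Then
\[
u-Ru_c=(I-\tau A^*)(u-Pu_c)+\tau A^*u,
\]
and $\|A^*u\|=\|Nu\|\le\|N^\gamma u\|$. This proves part 4.
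\end{proof}

We consider two relaxation schemes, with error propagation
\begin{equation}\label{eq:relax}
G=I-A^*A\quad(\text{any }A),\qquad\qquad G=I-\tfrac13\tA\quad(\text{accretive }A).
\end{equation}
The first is the one used in \cite{MS}. The second is the iteration $\mathbf x\leftarrow\mathbf x+\frac13(I-\tau A)(\mathbf b-A\mathbf x)$, which is damped Richardson when $\tau=0$.

\begin{lemma}[Relaxation]\label{lem:relax}
For either scheme in \eqref{eq:relax}, $0\le s\le t\le1$ and $\nu\ge0$,
\[
\|G^\nu v\|_{(t)}\le\Big(\frac{36}{\nu+1}\Big)^{(t-s)/2}\|v\|_{(s)}.
\]
\end{lemma}

The proof is in the Appendix. Together with Lemma~\ref{lem:stab}, it gives the two-grid bound
\begin{equation}\label{eq:tg}
\|(I-\Pi)G^\nu\|_{(s)}\le\eta_\nu:=\Lambda\Big(\frac{36}{\nu+1}\Big)^{(\beta-s)/2},\qquad 1-\gamma\le s<\beta.
\end{equation}

\section{Multilevel convergence}\label{sec:multi}

A \emph{hierarchy} consists of nonsingular matrices $A_1=A$ and $A_{\ell+1}=R_\ell^*A_\ell P_\ell$, $1\le\ell<L$, with the transfer operators scaled so that $\|A_\ell\|\le1$. It is a \emph{smoothed hierarchy} if $A_1$ is accretive and each $R_\ell$ is the smoothed restriction of Definition~\ref{def:smooth}. By Theorem~\ref{th:compat}, this construction never breaks down, whichever full-rank $P_\ell$ are chosen.

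The cycle with $\nu$ relaxation steps and $\mu$ coarse iterations has error propagation
\begin{equation}\label{eq:cycle}
E_L=0,\qquad E_\ell=\big(I-\Pi_\ell+P_\ell E_{\ell+1}^\mu X_\ell\big)G_\ell^\nu.
\end{equation}
The W-cycle is the case $\mu=2$. When one level is fixed, we drop its index and mark objects on the next level by a subscript $c$. For instance, $\|x\|_{(s),c}=\|M_c^sx\|$ with $M_c=\sqrt{A_c^*A_c}$.

\subsection{Equivalence of inner products}

The recursion controls the coarse error in $\|\cdot\|_{(s),c}$, whereas the fine level sees it in $\|P\cdot\|_{(s)}$. In \cite{MS} the two are compared by proving that $A_c$ and $P^*MP$ are norm equivalent, and this is where $\beta\ge1$ is used. We compare the spectral projections of $M$ and $M_c$ instead. The statement is a matrix relative of Kato's square root problem \cite{Kato}, with $\beta+\gamma>1$ acting as extra regularity.

\begin{lemma}[Equivalence of inner products]\label{lem:equiv}
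Assume the hypotheses of Lemma~\ref{lem:stab} with $\beta+\gamma>1$, and let $P$ and $R$ be $\xi$-conditioned. For each $s\in[0,\beta)$ there are constants $c_0,c_1>0$, depending only on $\beta,\gamma,s,\Lambda,\xi$, such that
\[
c_0\|x\|_{(s),c}\le\|Px\|_{(s)}\le c_1\|x\|_{(s),c}\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
The case $s=0$ is the conditioning of $P$, so let $s>0$.

\emph{Lower bound.} Put $\delta=\beta+\gamma-1$, $t_0=(2\Lambda)^{-1/\delta}$ and $v=Px$. Let $Z_t$ and $Z_t^c$ be the spectral projections of $M$ and $M_c$ for the interval $[0,t]$. Fix $0<t\le t_0$. By \eqref{eq:AN}, every $u$ satisfies
\begin{align}
\|Z_t(I-\Pi)u\|_{(\beta)}&\le t^\delta\Lambda\|u\|_{(\beta)}\le\tfrac12\|u\|_{(\beta)},\label{eq:low}\\
\|(I-Z_t)(I-\Pi)u\|&\le t^{\gamma-1}\Lambda\|u\|_{(\beta)}\le\tfrac12t^{-\beta}\|u\|_{(\beta)}.\label{eq:high}
\end{align}
On $\ran(Z_t)$ we have $Z_t\Pi=I-Z_t(I-\Pi)$. By \eqref{eq:low} and a Neumann series, there is therefore $u\in\ran(Z_t)$ with
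\[
Z_t\Pi u=Z_tv,\qquad \|u\|_{(\beta)}\le2\|Z_tv\|_{(\beta)}.
\]
Let $y=Xu$, so that $Py=\Pi u$. Since $u\in\ran(Z_t)$,
\[
\|A_cy\|=\|R^*Au\|\le\xi t^{1-\beta}\|u\|_{(\beta)}\le2\xi t^{1-\beta}\|Z_tv\|_{(\beta)}.
\]
Also $P(x-y)=(I-Z_t)(v-\Pi u)=(I-Z_t)v+(I-Z_t)(I-\Pi)u$. So \eqref{eq:high} gives
\[
\|x-y\|\le\xi\|(I-Z_t)v\|+\xi t^{-\beta}\|Z_tv\|_{(\beta)}.
\]
Combining the last two estimates,
\begin{equation}\label{eq:small}
\|(I-Z_t^c)x\|\le\|x-y\|+t^{-1}\|A_cy\|\le\xi\|(I-Z_t)v\|+3\xi t^{-\beta}\|Z_tv\|_{(\beta)}.
\end{equation}
For $t>t_0$ we use the simpler bound
\begin{equation}\label{eq:large}
\|(I-Z_t^c)x\|\le t^{-1}\|R^*Av\|\le\xi t^{-1}\|v\|_{(s)}.
\end{equation}
Expansion in eigenvectors of $M$ shows that
\[
2s\int_0^\infty t^{2s-1}\|(I-Z_t)v\|^2\,dt=\|v\|_{(s)}^2,\qquad
2s\int_0^\infty t^{2s-2\beta-1}\|Z_tv\|_{(\beta)}^2\,dt=\frac s{\beta-s}\|v\|_{(s)}^2.
\]
The first identity also holds on the coarse level. Square \eqref{eq:small} and \eqref{eq:large}, and integrate against $2st^{2s-1}dt$ over $(0,t_0]$ and $(t_0,\infty)$, respectively. The result is
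\begin{equation}\label{eq:lower}
\|x\|_{(s),c}^2\le\xi^2\Big(2+\frac{18s}{\beta-s}+\frac s{1-s}\,t_0^{2s-2}\Big)\|Px\|_{(s)}^2.
\end{equation}

\emph{Upper bound.} Let $r$ be the midpoint of $\max\{s,1-\gamma\}$ and $\beta$, so that $1-\beta<1-r<\gamma$. The adjoint problem satisfies our hypotheses with $\beta$ and $\gamma$ exchanged. Its projection is $\Pi'=RA_c^{-*}P^*A^*$. Applied to it, \eqref{eq:lower} and Lemma~\ref{lem:stab} give
\[
\|N_c^{1-r}y\|\le C\|N^{1-r}Ry\|,\qquad \|N^{1-r}\Pi'w\|\le(1+\Lambda)\|N^{1-r}w\|,
\]
where $C$ depends only on the listed parameters. Given $f$, set $y=A_c^{-*}P^*f$. Then $Ry=\Pi'A^{-*}f$ and $\|N^{1-r}A^{-*}f\|=\|M^{-r}f\|$. Using \eqref{eq:scale} on the coarse level,
\[
|\ip{Px}f|=|\ip{A_cx}y|\le\|x\|_{(r),c}\|N_c^{1-r}y\|\le C(1+\Lambda)\|x\|_{(r),c}\|M^{-r}f\|.
\]
Hence $\|M^rPM_c^{-r}\|\le C(1+\Lambda)$. Since $\|P\|\le\xi$ and $0<s<r$, the bound on $\|M^sPM_c^{-s}\|$ follows from \eqref{eq:heinz}.
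\end{proof}

\subsection{W-cycle convergence}

Let $1-\gamma\le s<\beta$. Lemmas~\ref{lem:equiv} and \ref{lem:stab} give $\|Xv\|_{(s),c}\le c_0^{-1}(1+\Lambda)\|v\|_{(s)}$, and Lemma~\ref{lem:relax} gives $\|G\|_{(s)}\le1$. Thus, for every coarse-grid matrix $Z$,
\begin{equation}\label{eq:transfer}
\|PZXG^\nu\|_{(s)}\le C_1\|Z\|_{(s),c},\qquad C_1:=(1+\Lambda)\,c_1/c_0\ge1.
\end{equation}

\begin{theorem}[W-cycle convergence]\label{th:W}
Let $\beta+\gamma>1$ and $1-\gamma\le s<\beta$. Suppose that on each level $\ell<L$ of a hierarchy, with constants independent of $\ell$,
\begin{enumerate}
\item $P_\ell$ and $R_\ell$ are $\xi$-conditioned;
\item $P_\ell$ satisfies a FAP$(\beta)$ with respect to $M_\ell$, and $R_\ell$ a FAP$(\gamma)$ with respect to $N_\ell$;
\item $\|A_\ell(I-\Pi_\ell)\|\le\Gamma$.
\end{enumerate}
Let $G_\ell=I-A_\ell^*A_\ell$. If $\nu$ is so large that $4C_1\eta_\nu\le1$, then the W-cycle satisfies
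\[
\|E_1\|_{(s)}\le2\eta_\nu=2\Lambda\Big(\frac{36}{\nu+1}\Big)^{(\beta-s)/2}\le\frac12.
\]
The threshold for $\nu$ depends only on $\beta,\gamma,s,\xi,K_P,K_R,\Gamma$. If $\beta>1/2$ and $\gamma\ge1/2$, one may take $s=1/2$, which is the $\sqrt{A^*A}$-norm.
\end{theorem}

\begin{proof}
Let $\rho_\ell=\|E_\ell\|_{(s)}$. By \eqref{eq:tg}, \eqref{eq:cycle} and \eqref{eq:transfer}, $\rho_\ell\le\eta_\nu+C_1\rho_{\ell+1}^2$, and $\rho_L=0$. If $\rho_{\ell+1}\le2\eta_\nu$, then $\rho_\ell\le\eta_\nu(1+4C_1\eta_\nu)\le2\eta_\nu$.
\end{proof}

By Remark~\ref{rem:MS}, this contains the W-cycle theorem of \cite{MS}, apart from the value of the threshold for $\nu$. For smoothed hierarchies, the third hypothesis can be dropped.

\begin{theorem}[W-cycle convergence from approximation properties alone]\label{th:Wsmooth}
Let $\beta+\gamma>1$ and $1-\gamma\le s<\beta$. Suppose that on each level $\ell<L$ of a smoothed hierarchy, $P_\ell$ is $\xi$-conditioned and satisfies a FAP$(\beta)$ with respect to $M_\ell$ and a FAP$(\gamma)$ with respect to $N_\ell$, with constants $K_P$ and $K_P'$. Then there are $C$ and $\nu_0$, depending only on $\beta,\gamma,s,\xi,K_P,K_P'$, such that the W-cycle with either relaxation in \eqref{eq:relax} satisfies
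\[
\|E_1\|_{(s)}\le C(\nu+1)^{-(\beta-s)/2}\le\tfrac12\qquad\text{for all }\nu\ge\nu_0.
\]
If $\beta>1/2$ and $\gamma\ge1/2$, this holds in the $\sqrt{A^*A}$-norm.
\end{theorem}

\begin{proof}
Theorem~\ref{th:compat} supplies the hypotheses of Theorem~\ref{th:W}, with $\Gamma=6$. The proof of that theorem uses $G$ only through Lemma~\ref{lem:relax}, which covers both schemes.
\end{proof}

\subsection{Convergence under the weak approximation property}

When $\beta+\gamma=1$, the two-grid bound no longer tends to zero with $\nu$, and the proof of Lemma~\ref{lem:equiv} fails. We replace the first by a bound on the powers of the two-grid operator, and the second by norms that are constructed to match across levels. The following lemma, proved in the Appendix, says what is needed.

\begin{lemma}\label{lem:pert}
Let each level of a hierarchy carry a norm $|\cdot|_\ell$, let $0<\epsilon<1/2$, and put $T_\ell=(I-\Pi_\ell)G_\ell^\nu$. Suppose that, for all $\ell<L$, all $k\ge0$ and all $Z$,
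\[
|T_\ell^k|_\ell\le C_0(1-2\epsilon)^k,\qquad |P_\ell ZX_\ell G_\ell^\nu|_\ell\le C_1|Z|_{\ell+1}.
\]
If $\mu\ge\epsilon^{-1}\ln(C_0^2C_1/\epsilon)$, then $|E_\ell^k|_\ell\le C_0(1-\epsilon)^k$ for all $\ell$ and $k$.
\end{lemma}

In the rest of this subsection the hierarchy is smoothed, $\nu=1$ and $G_\ell=I-\frac13\tA_\ell$. On the coarsest level, $\tA_L$ is defined with any allowed $\tau$. No conditioning of the $P_\ell$ is assumed. Define norms recursively by
\begin{equation}\label{eq:norm}
\tn e_L^2=\ip{\tH_Le}e,\qquad
\tn e_\ell^2=\ip{\tH_\ell e}e+\|J_\ell^*e\|^2+\tfrac12\tn{X_\ell e}_{\ell+1}^2.
\end{equation}

\begin{lemma}[Norms matched across levels]\label{lem:norms}
Suppose that $\|D_\ell\|\le\hK$ for all $\ell<L$, and put $g=1+\sqrt{2\hK+2}$. Then, on each level $\ell<L$:
\begin{enumerate}
\item $\ip{\tH e}e\le\tn e^2\le2(\hK+1)\ip{\tH^{-1}\tA e}{\tA e}\le6(\hK+1)\|e\|^2$;
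\item $\tn{Py}^2\le\frac52\tn y_c^2$ and $\tn{Xe}_c^2\le2\tn e^2$;
\item $\tn{Fz}\le2\|z\|$ and $\tn G\le g$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\re B$ is positive definite, then $(\re B^{-1})^{-1}=B^*(\re B)^{-1}B$. Hence
\[
\|e\|_+^2:=\ip{\tH^{-1}\tA e}{\tA e}=\ip{(\re\tA^{-1})^{-1}e}e\le3\|e\|^2,
\]
by Lemma~\ref{lem:tilde}. We bound the three terms of \eqref{eq:norm} by $\|e\|_+$. By Cauchy--Schwarz,
\[
\ip{\tH e}e=\re\ip{\tA e}e\le\|e\|_+\ip{\tH e}e^{1/2},
\]
so $\ip{\tH e}e\le\|e\|_+^2$. Next,
\[
\|J^*e\|^2\le\|J^*(\re\tA^{-1})J\|\,\|e\|_+^2=\|\re D\|\,\|e\|_+^2\le\hK\|e\|_+^2.
\]
Finally, $\re\tA_c^{-1}\ge\re A_c^{-1}>0$, $\re A_c=P^*\tH P$ and $A_cXe=P^*\tA e$. Therefore
\[
\|Xe\|_{+,c}^2\le\ip{(\re A_c^{-1})^{-1}Xe}{Xe}=\ip{P(P^*\tH P)^{-1}P^*\tA e}{\tA e}\le\|e\|_+^2,
\]
where the last step uses $P(P^*\tH P)^{-1}P^*\le\tH^{-1}$. Induction from level $L$ now gives $\tn e^2\le2(\hK+1)\|e\|_+^2$, which proves part 1.

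Since $J^*P=0$, $XP=I$ and $P^*\tH P=H_c\le2\tH_c$,
\[
\tn{Py}^2=\ip{H_cy}y+\tfrac12\tn y_c^2\le\tfrac52\tn y_c^2.
\]
The bound for $X$ is immediate from \eqref{eq:norm}.

For part 3, use $XF=0$, $J^*F=I$ and
\begin{equation}\label{eq:energyF}
\ip{\tH Fz}{Fz}=\re\ip{JD^{-1}z}{Fz}=\re\ip{D^{-1}z}z\le3\|z\|^2.
\end{equation}
These give $\tn{Fz}^2\le4\|z\|^2$. By part 1 and \eqref{eq:coco}, $\tn{\tA e}^2\le18(\hK+1)\tn e^2$, and so $\tn G\le g$.
\end{proof}

We say that the cycle \emph{converges uniformly}, with constants $C$ and $\rho<1$, if
\begin{equation}\label{eq:unif}
\|A_\ell E_\ell^k\|\le C\rho^k\quad\text{and}\quad\|J_\ell^*E_\ell^k\|\le C\rho^k\qquad\text{for all }\ell<L,\ k\ge1.
\end{equation}
That is, the residual and the error outside $\ran(P_\ell)$ decay geometrically, relative to the initial error. In particular, the spectral radius of $E_1$ is at most $\rho$.

\begin{theorem}[$\mu$-cycle convergence]\label{th:mu}
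Consider a smoothed hierarchy, with one step of the relaxation $G_\ell=I-\frac13\tA_\ell$.
\begin{enumerate}
\item \emph{Sufficiency.} Suppose that $\|J_\ell^*A_\ell^{-1}J_\ell\|\le K$ for all $\ell<L$, and put $\hK=3(K+1)^2$. Let
\[
\epsilon=\frac1{12\hK},\qquad g=1+\sqrt{2\hK+2},\qquad \mu\ge\frac1\epsilon\ln\frac{21g^3}\epsilon.
\]
Then
\[
\tn{E_\ell^k}_\ell\le3g(1-\epsilon)^k\qquad\text{for all }\ell\text{ and }k,
\]
and \eqref{eq:unif} holds with $C=18g^2$ and $\rho=1-\epsilon$. If instead $\|J_\ell^*v\|^2\le K_H\ip{H_\ell v}v$ for all $v$ and all $\ell<L$, the same conclusions hold with $\hK=2K_H$.
\item \emph{Necessity.} If \eqref{eq:unif} holds for some $\mu$, then for all $\ell<L$,
\[
\|J_\ell^*A_\ell^{-1}J_\ell\|\le1+\frac{2C\rho}{3(1-\rho)}.
\]
\item Under the hypotheses of Theorem~\ref{th:Wsmooth}, there are $C$, $\mu_0$ and $\epsilon>0$, depending only on the constants listed there, such that $\|E_1^k\|_{(s)}\le C(1-\epsilon)^k$ for all $\mu\ge\mu_0$ and all $k$.
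\end{enumerate}
\end{theorem}

By \eqref{eq:mixed}, the hypothesis of part 1 holds as soon as each $P_\ell$ satisfies the WAP with respect to $M_\ell$ and $N_\ell$. More generally, it holds if each $P_\ell$ satisfies FAPs with $\beta+\gamma=1$. The required cycle index is $O(K^2\log K)$, or $O(K_H\log K_H)$, for large constants. Part 3 shows that, away from the endpoint, a single relaxation step suffices in the norms $\|\cdot\|_{(s)}$ as well.

\begin{proof}
\emph{Part 1.} Since $\re D\ge\frac13I$,
\begin{equation}\label{eq:Dinv}
\|D^{-1}z\|^2\le3\re\ip{D^{-1}z}z.
\end{equation}
We claim that
\begin{equation}\label{eq:Dlow}
\re\ip{D^{-1}z}z\ge\|z\|^2/\hK.
\end{equation}
Under the first hypothesis, $\|D\|\le K+1$ by Lemma~\ref{lem:tilde}, and \eqref{eq:Dlow} follows from \eqref{eq:Dinv}. Under the second, \eqref{eq:energyF} gives
\[
\|z\|^2=\|J^*Fz\|^2\le2K_H\ip{\tH Fz}{Fz}=2K_H\re\ip{D^{-1}z}z.
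\]
Note that $K_H\ge1$, because $\|H\|\le1$. In both cases $\hK\ge1$, and \eqref{eq:Dlow} implies $\|D\|\le\hK$. So Lemma~\ref{lem:norms} applies.

Let $Y=J^*GF=I-\frac13D^{-1}$. By \eqref{eq:Dinv} and \eqref{eq:Dlow},
\[
\|Yz\|^2\le\|z\|^2-\tfrac13\re\ip{D^{-1}z}z\le\Big(1-\frac1{3\hK}\Big)\|z\|^2,
\]
so $\|Y\|\le1-2\epsilon$. By \eqref{eq:F}, the two-grid operator $T=FJ^*G$ has the powers
\begin{equation}\label{eq:powers}
T^k=FY^{k-1}J^*G,\qquad k\ge1.
\end{equation}
Since $\|J^*e\|\le\tn e$ and $1-2\epsilon\ge5/6$, Lemma~\ref{lem:norms} gives
\[
\tn{T^k}\le3g(1-2\epsilon)^k\quad(k\ge0),\qquad \tn{PZXG}\le\sqrt5\,g\,\tn Z_c.
\]
Apply Lemma~\ref{lem:pert} with $C_0=3g$ and $C_1=\sqrt5g$, noting that $9\sqrt5<21$. This proves the bound on $\tn{E_\ell^k}_\ell$. Finally, $\|Ae\|\le2\|\tA e\|$, \eqref{eq:coco} and Lemma~\ref{lem:norms} give
\[
\max\{\|Ae\|,\|J^*e\|\}\le\sqrt{12}\,\tn e\le6g\|e\|,
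\]
and \eqref{eq:unif} follows.

\emph{Part 2.} Since $\|\tA\|\le3/2$, we have $\|G^{-1}\|\le2$. Given $z$, let $w=G^{-1}\tA^{-1}Jz$. Then $XGw=0$, so \eqref{eq:cycle} gives
\[
Ew=Gw=w-\tfrac13G^{-1}Jz.
\]
Therefore $J^*Ew=Dz$ and $E^kw-E^{k+1}w=\frac13E^kG^{-1}Jz$. Apply $J^*$ and sum over $k\ge1$, using $J^*E^k\to0$. This yields
\[
D=\tfrac13\sum_{k\ge1}J^*E^kG^{-1}J.
\]
Thus $\|D\|\le2C\rho/(3(1-\rho))$, and $\|J^*A^{-1}J\|\le\|D\|+1$ by Lemma~\ref{lem:tilde}.

\emph{Part 3.} By \eqref{eq:mixed}, the first hypothesis of part 1 holds with $K=\sqrt{K_PK_P'}$, so again $\|Y\|\le1-2\epsilon$. Lemmas~\ref{lem:stab} and \ref{lem:relax} give
\[
\|Fz\|_{(s)}=\|(I-\Pi)Jz\|_{(s)}\le\Lambda\|z\|,\qquad
\|J^*Ge\|\le K_P^{1/2}\|Ge\|_{(\beta)}\le K_P^{1/2}\|e\|_{(s)}.
\]
With \eqref{eq:powers} and \eqref{eq:transfer}, these verify the hypotheses of Lemma~\ref{lem:pert} for the norms $\|\cdot\|_{(s)}$.
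\end{proof}

\subsection{Arbitrary nonsingular matrices}

Let $B$ be any nonsingular matrix with $\|B\|\le1$. Let $\widehat P$ and $\widehat R$ be full-rank transfer operators for $B$. They may have different numbers of columns, and $\widehat R^*B\widehat P$ may be singular. Set
\begin{equation}\label{eq:dil}
A_1=\begin{pmatrix}0&B\\-B^*&0\end{pmatrix},\qquad
P_1=\begin{pmatrix}\widehat R&0\\0&\widehat P\end{pmatrix},\qquad \tau=\tfrac12.
\end{equation}
The solution of $A_1(\mathbf y,\mathbf x)=(\mathbf b,0)$ is $\mathbf y=0$, $\mathbf x=B^{-1}\mathbf b$. The first coarse matrix is
\[
A_2=\begin{pmatrix}\frac12\widehat R^*BB^*\widehat R&\widehat R^*B\widehat P\\[2pt]
-\widehat P^*B^*\widehat R&\frac12\widehat P^*B^*B\widehat P\end{pmatrix},
\]
and we scale $\widehat P$ and $\widehat R$ so that $\|A_2\|\le1$. This matrix is nonsingular and accretive, so the size is doubled only once.

\begin{corollary}\label{cor:general}
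Consider a smoothed hierarchy that starts with \eqref{eq:dil}.
\begin{enumerate}
\item Let $\beta>1/2$. Suppose that $\widehat P$ and $\widehat R$ are $\xi$-conditioned and satisfy a FAP$(\beta)$ with respect to $\sqrt{B^*B}$ and $\sqrt{BB^*}$, respectively. Suppose also that the levels $\ell\ge2$ satisfy the hypotheses of Theorem~\ref{th:Wsmooth} with $\gamma=1/2$. Start from $\mathbf y=0$, and let $\nu\ge\nu_0$, with $\nu_0$ as in that theorem for $s=1/2$. Then $k$ W-cycles reduce the $\sqrt{B^*B}$-norm of the error in $\mathbf x$ to at most $2^{-k}$ times its initial value.
\item Suppose that $(\widehat P,\widehat R)$ satisfies the mixed WAP for $B$ with constant $K$, and that $\|J_\ell^*A_\ell^{-1}J_\ell\|\le K$ for $2\le\ell<L$. Then the conclusions of Theorem~\ref{th:mu}(1) hold.
\end{enumerate}
\end{corollary}

\begin{proof}
The matrix $A_1$ is skew-Hermitian, hence accretive, and
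\[
M_1=N_1=\diag\big(\sqrt{BB^*},\sqrt{B^*B}\big).
\]
In part 1, $P_1$ is therefore $\xi$-conditioned and satisfies a FAP$(\beta)$ with respect to both $M_1$ and $N_1$. Theorem~\ref{th:Wsmooth} applies, and the initial error has no $\mathbf y$-component. For part 2, take $J_1=\diag(J_{\widehat R},J_{\widehat P})$. Then $J_1^*A_1^{-1}J_1$ has zero diagonal blocks. Its off-diagonal blocks are $J_{\widehat P}^*B^{-1}J_{\widehat R}$ and the negative of its adjoint, so its norm is at most $K$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that Theorem~\ref{th:W} fails at $\beta+\gamma=1$, already on two levels. It also explains why Theorem~\ref{th:mu} needs a particular restriction: stability is not enough at the endpoint.

\begin{example}\label{ex:div}
Let $\beta+\gamma=1$ and $0<\sigma<1$, and take
\[
A=\diag(\sigma,1),\qquad P=(1,\,2\sigma^\beta)^T,\qquad R=(1,\,-\sigma^\gamma)^T.
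\]
Then $A_c=-\sigma$ and
\[
I-\Pi=\begin{pmatrix}2&-\sigma^{-\beta}\\2\sigma^\beta&-1\end{pmatrix}.
\]
Hypotheses 1--3 of Theorem~\ref{th:W} hold with $\xi=\sqrt5$, $K_P=5$, $K_R=2$ and $\Gamma=\sqrt{10}$, for every $\sigma$. However, $(I-\Pi)(I-A^*A)^\nu$ has the eigenvalue $2(1-\sigma^2)^\nu$. For each $\nu$, the iteration diverges once $\sigma$ is small.
\end{example}

The second example shows that Theorem~\ref{th:Wsmooth} also fails at $\beta=\gamma=1/2$, and that $\mu$ must grow with $K$ in Theorem~\ref{th:mu}.

\begin{example}\label{ex:mu}
Fix $\mu$, $\nu$ and $K>\mu^2$. Let $\sigma_\ell=K^{\ell-1}\sigma$, with $\sigma_L\le1$, and let $A_\ell=\diag(\sigma_\ell,1,\dots,1)$ have order $n_\ell=L-\ell+2$. Let $P_\ell$ have the columns
\[
e_1+\sqrt{(K-1)\sigma_\ell}\,e_{n_\ell},\quad e_2,\ \dots,\ e_{n_\ell-1}.
\]
This is a smoothed hierarchy with $\tau=0$. Each $P_\ell$ is $\sqrt2$-conditioned and satisfies the WAP with constant $K$. The $QA$-norm is the energy norm, and $\Pi_\ell$ is orthogonal in it. Hence every $E_\ell$ is nonexpansive, for either relaxation in \eqref{eq:relax}.

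Put $\delta_\ell=\|(I-E_\ell)e_1\|_{(1/2)}/\|e_1\|_{(1/2)}$, so that $\delta_L=1$. We have $Ge_1=\lambda e_1$ with $1-\sigma_\ell\le\lambda\le1$, and $Xe_1=e_1/K$. Thus
\[
(I-E)e_1=(1-\lambda^\nu)e_1+\lambda^\nu K^{-1}P\sum_{j<\mu}E_c^j(I-E_c)e_1.
\]
Since $\|e_1\|_{(1/2),c}=\sqrt K\|e_1\|_{(1/2)}$, it follows that
\[
\delta_\ell\le\nu\sigma_\ell+\mu K^{-1/2}\delta_{\ell+1}.
\]
Taking $L$ large and then $\sigma$ small makes $\delta_1$ as small as we like. But $\|E_1^k\|_{(1/2)}\ge1-k\delta_1$, so no bound $C\rho^k$ with $\rho<1$ can hold uniformly in $L$ and $\sigma$. The same is true of $\tn\cdot$, which is equivalent to the energy norm here by Lemma~\ref{lem:norms}(1).
\end{example}

In the last example, the hypothesis of Theorem~\ref{th:mu} can be checked on all levels.

\begin{example}\label{ex:adv}
Let $\Delta$ be the Dirichlet Laplacian on the grid $\{1,\dots,m^{L-1}\}^d$, $m\ge2$, with diagonal entries $2d$. Let $A=(\Delta+Z)/(4d)$, where $Z$ is real, skew-symmetric and supported on the grid edges. Assume that $A$ has nonpositive off-diagonal entries and nonnegative row and column sums. The global Lax--Friedrichs discretization of advection by any discretely divergence-free field has this form after scaling.

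The matrix $I-2A$ is nonnegative, with row and column sums at most one, so $\|I-2A\|\le1$. Hence $\|A\|\le1$ and $\re A^{-1}\ge I$, and we may take $\tau=0$. Let $P$ be $m^{-(d-1)/2}$ times piecewise constant interpolation on cubes of $m^d$ points. Then $P^*\Delta P$ is the coarse Laplacian, and $P^*AP$ belongs to the same class. The smallest nonzero eigenvalue of the graph Laplacian of one cube is $4\sin^2(\pi/2m)\ge4/m^2$. Thus, on every level,
\[
\|J^*v\|^2\le\tfrac14m^2\ip{\Delta v}v=dm^2\ip{Hv}v.
\]
Theorem~\ref{th:mu} gives convergence uniformly in $L$ and $Z$, with $\mu=O(dm^2\log(dm))$. For $d\ge3$ and a large fixed $m$ we have $\mu<m^d$, so a cycle has linear cost, although with a large constant.
\end{example}

\section{Discussion}\label{sec:disc}

The analysis in \cite{MS} traces the instability of coarse-grid correction to a mismatch between $R$ and $P$ on singular vectors with large singular values. Smoothing the restriction removes this mismatch without reference to any singular vectors. It adds the term $(2I-A)^{-1}$ to $A^{-1}$. This term is bounded, so approximation properties survive, and it is uniformly positive, so the correction is stable. What remains to be designed is interpolation, as in the SPD case. Exponents with $\beta+\gamma>1$ give a convergent W-cycle, and the mixed WAP characterizes uniform convergence of the cycle with one relaxation step and large $\mu$.

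The results have limits. As in \cite{MS}, the approximation properties on coarse levels refer to the matrices that the method produces, and we give no general procedure for achieving them. Theorems~\ref{th:Wsmooth} and \ref{th:mu} prescribe the restriction, and a matrix that is not accretive must first be doubled. Linear cost requires sparse coarse matrices and a coarsening ratio below $1/\mu$. The constants have not been optimized.

Two questions are left open. First, under the mixed WAP alone, \eqref{eq:unif} gives only $\|E_1^k\|_{(1/2)}\le C\|A^{-1}\|\rho^k$. The rate is uniform in the $\sqrt{A^*A}$-norm, but the prefactor is not. We do not know whether the prefactor can be made uniform when $\beta=\gamma=1/2$. Second, the necessary cycle index lies between $\sqrt K$, by Example~\ref{ex:mu}, and $O(K^2\log K)$, by Theorem~\ref{th:mu}. Its true order is not determined here.

\appendix
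\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
We first show that, for both schemes,
\begin{equation}\tag{A.1}\label{eq:three}
\|G^\nu\|\le1,\qquad \|MG^\nu M^{-1}\|\le1,\qquad \|MG^\nu\|\le\frac6{\sqrt{\nu+1}}.
\end{equation}
For $G=I-M^2$, this follows from $x(1-x)^{2\nu}\le1/(\nu+1)$ on $[0,1]$. For $G=I-\frac13\tA$, inequality \eqref{eq:coco} gives
\[
\|Gv\|^2=\|v\|^2-\tfrac23\ip{\tH v}v+\tfrac19\|\tA v\|^2\le\|v\|^2-\tfrac19\|\tA v\|^2.
\]
So $\|G\|\le1$. Since $G$ commutes with $A$, also $\|MG^\nu M^{-1}\|=\|AG^\nu A^{-1}\|\le1$. Summing the displayed inequality along the iterates gives
\[
\sum_{j=0}^\nu\|\tA G^jv\|^2\le9\|v\|^2.
\]
The terms of this sum are nonincreasing, because $G$ commutes with $\tA$. Hence
\[
\|MG^\nu\|=\|AG^\nu\|\le2\|\tA G^\nu\|\le6/\sqrt{\nu+1},
\]
which completes the proof of \eqref{eq:three}.

The point $(t,s)$ is the convex combination of $(0,0)$, $(1,1)$ and $(1,0)$ with weights $1-t$, $s$ and $t-s$. Now apply \eqref{eq:heinz} to $\|M^aG^\nu M^{-b}\|$.
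\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
The claim holds on level $L$, since $E_L=0$ and $C_0\ge1$. Assume it on level $\ell+1$, and define
\[
|e|_*=\sup_{k\ge0}\,(1-2\epsilon)^{-k}|T_\ell^ke|_\ell.
\]
This is a norm with $|e|_\ell\le|e|_*\le C_0|e|_\ell$ and $|T_\ell|_*\le1-2\epsilon$. By \eqref{eq:cycle},
\[
|E_\ell-T_\ell|_*\le C_0\,|P_\ell E_{\ell+1}^\mu X_\ell G_\ell^\nu|_\ell\le C_0^2C_1(1-\epsilon)^\mu\le C_0^2C_1e^{-\epsilon\mu}\le\epsilon.
\]
Thus $|E_\ell|_*\le1-\epsilon$, and $|E_\ell^k|_\ell\le C_0(1-\epsilon)^k$ for all $k$.
\end{proof}

\end{document}
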